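\documentclass[11pt,notitlepage]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsfonts,amssymb,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Oo}{\mathcal{O}}
\numberwithin{equation}{section}

\title{An Elementary Proof of the Viscosity Characterization\\ for Liquidation in a Mean-reverting Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}. We give a short, self-contained proof of a theorem of Cesari and Zheng on the sale of a stock whose log-price differs from that of a second stock by an Ornstein-Uhlenbeck process. For positive temporary impact and nonnegative penalties, the value function is the unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation, with its terminal and boundary data, among functions growing at most exponentially in the log-prices. The proof starts from the observation that the value is concave in the inventory while the value per share is convex. This forces differentiability in the inventory, so that mollifications of the value function solve the equation up to a vanishing error. Existence and uniqueness then follow from the definition of viscosity solution, without doubling of variables, Ishii's lemma or a measurable selection theorem. The argument also shows that the value function is continuous when all square integrable selling rates are allowed.

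\medskip
\noindent\textbf{Keywords}. Optimal liquidation, price impact, dynamic programming, viscosity solution, concavity.

\section{Introduction}
\label{sec:intro}
A trader with a large position to sell pays for speed through price impact, and for delay through exposure to the market. If she cannot buy and must stop when the position is exhausted, the resulting control problem rarely has an explicit solution. One then wants to know that the HJB equation determines the value function.

Almgren and Chriss~\cite{AC} formulate the basic trade-off between impact and risk, and Cartea et al.~\cite{CGJ} treat the execution of co-integrated assets. Bian et al.~\cite{BWZ} characterize the value of a liquidation problem stopped at zero inventory as the unique viscosity solution of its HJB equation, for bounded selling rates. Lazgham~\cite{Laz} proves concavity, differentiability in the revenues and a dynamic programming principle for a utility maximization problem with a fuel constraint. Cesari and Zheng~\cite{CZ} consider unbounded selling rates and a stock co-integrated with a second stock that cannot be traded. In \cite{CZ2} they develop a maximum principle for such stopped problems.

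The main theorem of \cite{CZ}, Theorem 2.2 there, says that the value function is the unique viscosity solution of the HJB equation. The only earlier proof known to us is the original one. It takes existence from the general dynamic programming theory in Pham~\cite[Propositions 4.3.1 and 4.3.2]{Pham}. For uniqueness it adapts \cite[Theorem 4.4.5]{Pham}, which doubles the variables and applies Ishii's lemma. That lemma rests in turn on the theorem of Alexandrov and the lemma of Jensen on semiconvex functions, see Crandall et al.~\cite{CIL}. Continuity of the value function $v$ is proved separately, for a smaller set of controls \cite[Proposition 2.3]{CZ}.

In this paper we replace this machinery by a fact about convex functions of one variable. As a function of the inventory $q$, the value $v$ is concave. If sales are measured as fractions of $q$, then $v/q$ becomes a supremum of affine functions of $q$, so it is convex. A corner of $v$ would have to point both ways, hence $v$ is differentiable in $q$. The equation is nonlinear only in this derivative. In suitable coordinates its linear part commutes with convolution, so the mollifications of $v$ are approximate classical solutions. They show that $v$ is a viscosity solution, and they are the test functions that rule out any other.

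Our contribution is a complete proof along these lines, for positive impact and nonnegative penalties, in a growth class containing that of \cite{CZ}. It uses It\^o's formula, Fubini's theorem and dominated convergence, and no result from control theory or from the theory of viscosity solutions. It also gives continuity of $v$ for the full control set, and continuity of $\partial_qv$ for $q>0$. The comparison lemma of \cite{CZ}, which allows arbitrary boundary data, is neither used nor reproved.

Several ingredients are borrowed. Proving uniqueness by comparison with regularized value functions goes back to Lions~\cite{Lions}; see Cosso et al.~\cite{CGRR} and Qiu~\cite{Qiu} for recent uses, and Krylov~\cite{Kry} for mollification of Bellman equations. Limits of approximate classical solutions are called strong solutions, as in Gozzi and Russo~\cite{GR}. Our differentiability argument is a variant of that of Benveniste and Scheinkman~\cite{BS}. The proof of dynamic programming combines the usual conditioning argument, see Claisse et al.~\cite{CTT}, with a countable covering as in Bouchard and Touzi~\cite{BT}. The barrier in the uniqueness proof is a simplified form of the one in \cite{CZ}.

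Section~\ref{sec:model} recalls the model and states the main theorem (Theorem~\ref{thm:main}). Section~\ref{sec:approx} rewrites the problem and states the approximation result. Section~\ref{sec:concl} gives closing remarks, and the proofs are collected in Appendix~\ref{sec:proofs}.

\section{Model}
\label{sec:model}
Fix a horizon $T>0$ and a two-dimensional standard Brownian motion $W=(W^1,W^2)$ with its augmented natural filtration. Starting at time $t$ from $(a,\epsilon,q)$, the reference price $A$, the co-integration factor $\varepsilon$ and the inventory $Q$ evolve by
\begin{equation}
\label{eq:state}
\begin{gathered}
dA_r=\mu_1A_r\,dr+\sigma_1A_r\,dW^1_r,\qquad dQ_r=-c_r\,dr,\\
d\varepsilon_r=-k\varepsilon_r\,dr+\sigma_2\big(\rho\,dW^1_r+\sqrt{1-\rho^2}\,dW^2_r\big),
\end{gathered}
\end{equation}
where $\mu_1,\sigma_1,\sigma_2,k>0$ and $\rho\in[-1,1]$. The stock being sold has price $S_r=A_re^{\varepsilon_r}$. The selling rate $c$ ranges over the set $\A$ of nonnegative progressively measurable processes with $\E\int_0^Tc_r^2\,dr<\infty$. Trading ends at $\tau=T\wedge\inf\{r\ge t: Q_r=0\}$, and the value function is
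\begin{equation}
\label{eq:value}
\begin{aligned}
v(t,a,\epsilon,q)=\sup_{c\in\A}\E\bigg[&\int_t^\tau\big(c_r(S_r-\eta c_r)-\phi_1Q_r^2-\phi_2S_rQ_r-\phi_3A_rQ_r\big)\,dr\\
&+Q_\tau(S_\tau-\chi Q_\tau)\bigg].
\end{aligned}
\end{equation}
Throughout, the impact coefficient satisfies $\eta>0$ and the penalties satisfy $\chi,\phi_1,\phi_2,\phi_3\ge0$.

Fix $\bar Q_0\in(0,\infty)$ and let $\Oo=(0,\infty)\times\R\times[0,\bar Q_0)$. Write $D$ for the part of $[0,T]\times\Oo$ where $t<T$ and $q>0$. The HJB equation on $D$ is
\begin{equation}
\label{eq:HJB}
\G[w]:=\partial_tw+\Lo w+\sup_{c\ge0}\big[c(ae^\epsilon-\partial_qw)-\eta c^2\big]-\phi_1q^2-\phi_2qae^\epsilon-\phi_3qa=0,
\end{equation}
where
\[
\Lo=\tfrac12\sigma_1^2a^2\partial_{aa}+\rho\sigma_1\sigma_2a\,\partial_{a\epsilon}+\tfrac12\sigma_2^2\partial_{\epsilon\epsilon}+\mu_1a\,\partial_a-k\epsilon\,\partial_\epsilon .
\]
The terminal and boundary conditions can be written together as
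\begin{equation}
\label{eq:data}
w=q(ae^\epsilon-\chi q)\qquad\text{if $t=T$ or $q=0$}.
\end{equation}

An upper semicontinuous $U:[0,T]\times\Oo\to\R$ is a \emph{viscosity subsolution} if it satisfies \eqref{eq:data} with $\le$, and $\G[\varphi](z)\ge0$ whenever $\varphi\in C^{1,2}(D)$ and $U-\varphi$ has a local maximum relative to $D$ at $z\in D$. A \emph{supersolution} is lower semicontinuous and satisfies the reverse inequalities, with minima in place of maxima. A locally bounded function $w$ is a \emph{viscosity solution} if its upper semicontinuous envelope $w^*$ is a subsolution and its lower semicontinuous envelope $w_*$ is a supersolution. We consider functions such that, for some $C>0$,
\begin{equation}
\label{eq:growth}
|w(t,a,\epsilon,q)|\le Ce^{C(|\ln a|+|\epsilon|)}\qquad\text{on }[0,T]\times\Oo .
\end{equation}
This includes the class $|w|\le C(1+a^m)(1+e^{\kappa|\epsilon|})$ in which uniqueness is proved in \cite{CZ}.

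\begin{theorem}
\label{thm:main}
Let $\eta>0$ and $\chi,\phi_1,\phi_2,\phi_3\ge0$. Then $v$ is the unique viscosity solution of \eqref{eq:HJB}--\eqref{eq:data} satisfying \eqref{eq:growth}. Moreover, $U\le v\le V$ for every subsolution $U$ and every supersolution $V$ satisfying \eqref{eq:growth}.
\end{theorem}

On the way we obtain the following regularity, under the same assumptions.

\begin{proposition}
\label{prop:reg}
The function $v$ is continuous, and concave in $q$. For $q>0$ the derivative $\partial_qv$ exists and is continuous in all variables.
\end{proposition}

\begin{remark}
The model in \cite{CZ} is introduced with $\eta\ge0$, but the proof there divides by $\eta$ and uses the signs of the penalties, so our assumptions are the same. The statement cannot be extended to $\eta=0$. In that case, selling at rate $q/h$ on $[t,t+h]$ and letting $h\downarrow0$ gives $v\ge qae^\epsilon$ for $t<T$, so $v^*$ violates the terminal condition whenever $\chi>0$.
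\end{remark}

\section{Approximate classical solutions to HJB equation \eqref{eq:HJB}}
\label{sec:approx}
We first remove the drift. Replace $(a,\epsilon)$ by
\[
y=\big(\ln a-(\mu_1-\tfrac12\sigma_1^2)t,\ e^{kt}\epsilon\big)\in\R^2,
\]
keeping the same names for all functions. The two prices become
\[
a(t,y)=e^{y_1+(\mu_1-\sigma_1^2/2)t},\qquad s(t,y)=a(t,y)\exp(e^{-kt}y_2).
\]
By \eqref{eq:state}, the new state is $Y_r=y+B_r-B_t$, where
\[
B_r=\Big(\sigma_1W^1_r,\ \sigma_2\int_0^re^{ku}\big(\rho\,dW^1_u+\sqrt{1-\rho^2}\,dW^2_u\big)\Big).
\]
The operator $\partial_t+\Lo$ turns into $\partial_t+\Lo_t$, with
\[
\Lo_t=\tfrac12\sigma_1^2\partial_{y_1y_1}+\rho\sigma_1\sigma_2e^{kt}\partial_{y_1y_2}+\tfrac12\sigma_2^2e^{2kt}\partial_{y_2y_2}.
\]
Set $\ell(t,y,q)=\phi_1q^2+\phi_2q\,s(t,y)+\phi_3q\,a(t,y)$ and
\[
H(t,y,q,p)=\sup_{c\ge0}\big[c(s(t,y)-p)-\eta c^2\big]-\ell(t,y,q)=\frac{\big((s(t,y)-p)^+\big)^2}{4\eta}-\ell(t,y,q).
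\]
Then $H$ is continuous and nonincreasing in $p$, and
\[
\G[w]=\partial_tw+\Lo_tw+H(t,y,q,\partial_qw).
\]
The change of variables is a smooth diffeomorphism that keeps $t$, so it preserves sub- and supersolutions. Condition \eqref{eq:growth} becomes $|w|\le Ce^{C|y|}$.

Next we remove the stopping time. Let $\A_t(q)$ consist of the controls in $\A$, restricted to $[t,T]$, with $\int_t^Tc_r\,dr\le q$ almost surely. Setting a control to zero after $\tau$ puts it in $\A_t(q)$ without changing its payoff, and the penalties vanish at zero inventory. Therefore, with $f_r=c_r(S_r-\eta c_r)-\ell(r,Y_r,Q_r)$,
\begin{equation}
\label{eq:J}
v(t,y,q)=\sup_{c\in\A_t(q)}J(t,y,q;c),\qquad J(t,y,q;c)=\E\bigg[\int_t^Tf_r\,dr+Q_T(S_T-\chi Q_T)\bigg].
\end{equation}
We use this formula for all $q\ge0$.

Finally, the controls in $\A_t(q)$ are exactly the processes $qb$ with $b\in\A_t(1)$. Let $R_r=1-\int_t^rb_u\,du\in[0,1]$ be the fraction still held. Then
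\begin{equation}
\label{eq:scale}
J(t,y,q;qb)=q\,\alpha(t,y;b)-q^2\beta(t;b),
\end{equation}
where
\begin{align*}
\alpha(t,y;b)&=\E\bigg[\int_t^T\big(b_rS_r-R_r(\phi_2S_r+\phi_3A_r)\big)\,dr+R_TS_T\bigg],\\
\beta(t;b)&=\E\bigg[\int_t^T\big(\eta b_r^2+\phi_1R_r^2\big)\,dr+\chi R_T^2\bigg]\in[0,\infty).
\end{align*}
Identity \eqref{eq:scale} is the source of the regularity of $v$, and it leads to the following result.

\begin{proposition}
\label{prop:approx}
There are functions $v_n\in C^{1,2}(D)$ such that $v_n\to v$ and $\G[v_n]\to0$ uniformly on compact subsets of $D$.
\end{proposition}

\section{Conclusion}
\label{sec:concl}
For positive impact and nonnegative penalties, the viscosity characterization of \cite{CZ} follows from a smooth approximation of the value function. Two features of the model make this possible. The payoff is concave and quadratic in the inventory and the selling rate, and the uncontrolled state is, in suitable coordinates, a process with independent Gaussian increments. No ellipticity is used, so the cases $\rho=\pm1$ need no separate treatment.

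\appendix
\section{Proofs}
\label{sec:proofs}
We work in the coordinates of Section~\ref{sec:approx}. The letter $C$ denotes a constant and $K$ a quantity of the form $Ce^{C(|y|+q)}$. Both may change from line to line, but $C$ does not depend on the time, the state or the control. The functions $a$, $s$, their gradients in $y$, $\ell$ and $\partial_q\ell$ are bounded by $K$.

Let $\xi=2\sup_{r\le T}|B_r|$. Each component of $B$ is a Brownian motion run on a deterministic clock, so $\xi$ has exponential moments of all orders. Since $|Y_r|\le|y|+\xi$ and $0\le Q_r\le q$, a function bounded by $K$ is bounded along the state process by $Ke^{C\xi}$. This justifies the passages to the limit under expectations below.

\begin{lemma}
\label{lem:q}
The function $q\mapsto v(t,y,q)$ is concave on $[0,\infty)$ and differentiable on $(0,\infty)$, and
\begin{equation}
\label{eq:bounds}
|v|\le qK,\qquad|\partial_qv|\le K,\qquad|v(t,y',q)-v(t,y,q)|\le Ke^{C|y'-y|}|y'-y|.
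\end{equation}
In particular, $v(t,\cdot,\cdot)$ is continuous on $\R^2\times[0,\infty)$.
\end{lemma}

\begin{proof}
Since $\int_t^Tb_r\,dr\le1$ and $0\le R\le1$, the bounds on $a$, $s$ and their gradients give
\begin{equation}
\label{eq:alpha}
|\alpha(t,y;b)|\le K,\qquad|\alpha(t,y';b)-\alpha(t,y;b)|\le Ke^{C|y'-y|}|y'-y|,
\end{equation}
uniformly in $b\in\A_t(1)$. By \eqref{eq:scale} this proves the last bound in \eqref{eq:bounds}. It also proves the first, using $\beta\ge0$ from above and $b=0$ from below.

The set of pairs $(q,c)$ with $c\in\A_t(q)$ is convex. On it $Q$ is linear and $J$ is concave, because $\eta,\chi,\phi_1\ge0$. Hence $v$ is concave in $q$. On the other hand, by \eqref{eq:scale},
\[
v/q=\sup_{b\in\A_t(1)}\big[\alpha(t,y;b)-q\beta(t;b)\big]
\]
is convex in $q>0$. The one-sided derivatives therefore satisfy
\[
0\ge\partial_q^+v-\partial_q^-v=q\big(\partial_q^+(v/q)-\partial_q^-(v/q)\big)\ge0,
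\]
so $\partial_qv$ exists. By concavity it lies between the slopes of the chords of $v$ over $[q,2q]$ and $[0,q]$. Both slopes are bounded by $K$, since $|v|\le qK$.
\end{proof}

Dynamic programming is needed only at deterministic times.

\begin{lemma}
\label{lem:dpp}
For $0\le t\le\theta\le T$,
\[
v(t,y,q)=\sup_{c\in\A_t(q)}\E\bigg[\int_t^\theta f_r\,dr+v(\theta,Y_\theta,Q_\theta)\bigg].
\]
\end{lemma}

\begin{proof}
Up to a $dr\otimes d\Pro$-null set, a control $c\in\A_t(q)$ is a non-anticipative Borel functional of the path of $W$. Freezing the path $\omega$ on $[0,\theta]$ leaves a control $c^\omega$ on $[\theta,T]$ that depends only on the increments of $W$ after $\theta$. These increments are independent of $\omega$. By Fubini's theorem, $c^\omega\in\A_\theta(Q_\theta(\omega))$ for almost every $\omega$, and
\begin{equation}
\label{eq:freeze}
J(t,y,q;c)=\E\bigg[\int_t^\theta f_r\,dr+J\big(\theta,Y_\theta(\omega),Q_\theta(\omega);c^\omega\big)\bigg].
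\end{equation}
This proves the inequality $\le$.

For the converse, fix $\delta>0$. To each $b\in\A_\theta(1)$ that depends only on the increments after $\theta$, associate the set
\[
G_b=\big\{(y',q')\in\R^2\times[0,\infty):\ J(\theta,y',q';q'b)>v(\theta,y',q')-\delta\big\}.
\]
These sets cover $\R^2\times[0,\infty)$, by \eqref{eq:freeze} with $t=\theta$. They are relatively open, by \eqref{eq:scale}, \eqref{eq:alpha} and Lemma~\ref{lem:q}. Choose a countable subcover $G_{b^1},G_{b^2},\dots$

Given $c\in\A_t(q)$, let $N$ be the first index $j$ with $(Y_\theta,Q_\theta)\in G_{b^j}$. Follow $c$ before $\theta$, and $Q_\theta b^N\mathbf 1_{\{N\le n\}}$ afterwards. This control belongs to $\A_t(q)$; it is square integrable because only finitely many $b^j$ occur. Since $v$ and $J(\cdot\,;0)$ are bounded by $K$, \eqref{eq:freeze} gives
\[
v(t,y,q)\ge\E\bigg[\int_t^\theta f_r\,dr+v(\theta,Y_\theta,Q_\theta)\bigg]-\delta-K\,\E\big[e^{C\xi}\mathbf 1_{\{N>n\}}\big].
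\]
Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reg}}
By Lemma~\ref{lem:q}, only joint continuity remains to be shown. For $q>0$ and $t<\theta=t+h\le T$, put
\[
\Delta_h(t,y,q)=\frac1h\big(v(t,y,q)-\E[v(\theta,Y_\theta,q)]\big).
\]
We bound $\Delta_h$ from both sides.

Let $c\in\A_t(q)$, $u=\int_t^\theta c_r\,dr$ and $P=\partial_qv(\theta,Y_\theta,q)$. Concavity of $v$ and the bound on $\partial_q\ell$ give, for $r\in[t,\theta]$,
\[
v(\theta,Y_\theta,Q_\theta)\le v(\theta,Y_\theta,q)-uP,\qquad\ell(r,Y_r,Q_r)\ge\ell(r,Y_r,q)-uZ,
\]
where $Z=Ke^{C\xi}$ does not depend on $c$. Hence, path by path,
\[
\int_t^\theta f_r\,dr+v(\theta,Y_\theta,Q_\theta)-v(\theta,Y_\theta,q)\le\int_t^\theta\big(c_r(S_r-P+hZ)-\eta c_r^2-\ell(r,Y_r,q)\big)\,dr.
\]
Maximizing the integrand over $c_r\ge0$ and using Lemma~\ref{lem:dpp}, we get
\begin{equation}
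\label{eq:upper}
\Delta_h\le\E\bigg[\frac1h\int_t^\theta H(r,Y_r,q,P-hZ)\,dr\bigg].
\end{equation}
Now sell at a constant rate $c\ge0$ on $[t,\theta]$, with $ch<q$, and at rate zero afterwards. Lemma~\ref{lem:dpp} and concavity give
\begin{equation}
\label{eq:lower}
\Delta_h\ge\E\bigg[\frac1h\int_t^\theta\big(c(S_r-\eta c)-\ell(r,Y_r,Q_r)\big)\,dr-c\,\partial_qv(\theta,Y_\theta,q-ch)\bigg].
\end{equation}

From \eqref{eq:upper}, and \eqref{eq:lower} with $c=0$, we have $|\Delta_h|\le K$. By \eqref{eq:bounds} and the Cauchy-Schwarz inequality,
\[
|v(t,y,q)-v(t+h,y,q)|\le Kh+K\,\E\big[e^{C\xi}|B_{t+h}-B_t|\big]\le K\sqrt h .
\]
Together with \eqref{eq:bounds}, this shows that $v$ is continuous on $[0,T]\times\R^2\times[0,\infty)$. For $q>0$, concavity and differentiability make $\partial_qv$ both the supremum of the forward difference quotients and the infimum of the backward ones. It is therefore lower and upper semicontinuous in $(t,y,q)$. \qed

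\subsection{Proof of Proposition \ref{prop:approx}}
The function $F=H(\cdot,\partial_qv)$ is continuous for $q>0$, by Proposition~\ref{prop:reg}. Let $h\downarrow0$ in \eqref{eq:upper} and \eqref{eq:lower}, and then take the supremum over $c\ge0$ in the latter. The two bounds agree, so
\begin{equation}
\label{eq:limit}
\Delta_h\to F\quad\text{pointwise for $t<T$ and $q>0$},\qquad|\Delta_h|\le K.
\end{equation}

Fix a smooth probability density $\zeta$ with compact support in $\R^2\times(0,\infty)$, and for a function $g$ write
\[
g_n(t,y,q)=\int g(t,y+y'/n,q+q'/n)\,\zeta(y',q')\,dy'\,dq'.
\]
Then $v_n$ is smooth in $(y,q)$. Its derivatives in these variables are continuous in $(t,y,q)$ and bounded by $K$, where $C$ may now depend on $n$ and on the derivative. Also $\partial_qv_n=(\partial_qv)_n$.

Because $Y_{t+h}-y$ does not depend on $y$, Fubini's theorem gives
\[
h\,(\Delta_h)_n(t,y,q)=v_n(t,y,q)-\E[v_n(t+h,Y_{t+h},q)].
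\]
Applying It\^o's formula to the smooth function $v_n(t+h,\cdot,q)$, we obtain
\[
\frac{v_n(t+h,y,q)-v_n(t,y,q)}h=-(\Delta_h)_n(t,y,q)-\E\bigg[\frac1h\int_t^{t+h}\Lo_rv_n(t+h,Y_r,q)\,dr\bigg].
\]
By \eqref{eq:limit}, the right side tends to $-F_n-\Lo_tv_n$ as $h\downarrow0$, and this limit is continuous. A continuous function with a continuous right derivative is of class $C^1$. Thus $v_n\in C^{1,2}(D)$ and
\[
\G[v_n]=H\big(\cdot,(\partial_qv)_n\big)-F_n.
\]
The functions $v$, $\partial_qv$ and $F$ are continuous on $D$, so their mollifications converge to them uniformly on compact subsets of $D$. Hence $v_n\to v$ and $\G[v_n]\to H(\cdot,\partial_qv)-F=0$ in the same sense. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Existence.} The function $v$ is continuous by Proposition~\ref{prop:reg}. It satisfies \eqref{eq:data} by definition and \eqref{eq:growth} by \eqref{eq:bounds}. Suppose that $v-\varphi$ has a local maximum at $z\in D$. Adding $|\cdot-z|^4$ to $\varphi$, we may assume that the maximum is strict. For large $n$, the function $v_n-\varphi$ then has local maxima at points $z_n\to z$. At $z_n$,
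\[
\partial_t\varphi\ge\partial_tv_n,\qquad\partial_q\varphi=\partial_qv_n,\qquad D_y^2\varphi\ge D_y^2v_n,
\]
where the first inequality can be strict only at $t=0$. Hence $\G[\varphi](z_n)\ge\G[v_n](z_n)\to0$, and so $\G[\varphi](z)\ge0$. Local minima are handled in the same way, with the inequalities reversed.

\emph{Uniqueness.} Let $U$ be a subsolution with $|U|+|v|\le Ce^{C|y|}$ for $q<\bar Q_0$. Put
\[
\psi=e^{\lambda(T-t)}\big(\cosh(2Cy_1)+\cosh(2Cy_2)\big)+\frac1{\bar Q_0-q},\qquad\lambda=1+2C^2\big(\sigma_1^2+\sigma_2^2e^{2kT}\big).
\]
Then $\partial_t\psi+\Lo_t\psi\le-1$ and $\partial_q\psi\ge0$. Since $H$ is nonincreasing in $p$, for every $\delta>0$,
\begin{equation}
\label{eq:barrier}
\G[v_n+\delta\psi]\le\G[v_n]-\delta,\qquad\G[v_n-\delta\psi]\ge\G[v_n]+\delta.
\end{equation}

If $U>v$ somewhere, then $\Phi=U-v-\delta\psi$ is positive somewhere for a small $\delta>0$. The function $\Phi$ is upper semicontinuous, is negative where $t=T$ or $q=0$, and tends uniformly to $-\infty$ as $|y|\to\infty$ or $q\uparrow\bar Q_0$. So $\{\Phi\ge0\}$ is a compact subset of $D$, on which $\Phi$ attains its maximum $M>0$.

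Let $\mathcal N$ be a compact neighbourhood of this set in $D$. Take $n$ so large that $|v_n-v|<M/2$ and $|\G[v_n]|<\delta$ on $\mathcal N$. The maximum of $U-(v_n+\delta\psi)$ over $\mathcal N$ exceeds $M/2$, so it is attained at a point $z$ with $\Phi(z)>0$. Thus $z$ is a local maximum relative to $D$. The definition of subsolution and \eqref{eq:barrier} give
\[
0\le\G[v_n+\delta\psi](z)\le\G[v_n](z)-\delta<0,
\]
a contradiction. Hence $U\le v$.

For a supersolution $V$, repeat the argument with $\Phi=v-V-\delta\psi$. It produces a local minimum $z$ of $V-(v_n-\delta\psi)$ at which
\[
0\ge\G[v_n-\delta\psi](z)\ge\G[v_n](z)+\delta>0.
\]
Hence $v\le V$. Finally, if $w$ is a viscosity solution satisfying \eqref{eq:growth}, then its envelopes satisfy \eqref{eq:growth} too, and $w\le w^*\le v\le w_*\le w$. \qed

\end{document}
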